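# The Minimax Price of the Entire Decision Space in Optimistic Testing by Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

In testing by betting, the loss explodes at the boundary of the decision space, which is where a bettor with accurate hints wants to play. We determine what this costs. For an arbitrary family of rules that turn hints into bets, we characterize the minimax regret over $T$ rounds up to logarithmic factors. It equals the regret of the hardest halved game obtained by magnifying the bets within distance $h$ of the boundary and shortening the horizon to $hT$. This yields a combinatorial formula for the minimax regret of binary sequential probability assignment with side information. The formula holds for every class, including those for which the known entropy bounds are polynomially loose. For convex decision spaces of finite dimension $d$, we also prove a bound that is exact at every horizon. Mixing over the equilibrium measure gives regret at most $\sum_{t\le T}\ln(1+\frac{d}{2t-1})$, the value that Cover and Ordentlich obtained for the simplex.

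## 1 Introduction

Anytime-valid tests allow an analyst to monitor a data stream and stop once the evidence is strong enough. A general way to build them is to bet against the null hypothesis and to read the bettor's wealth as evidence [RGVS23]. As a running example, let $g_t\in[-1,1]$ be the difference of two bounded observations. Before $g_t$ is revealed, the bettor sees a hint $m_t$ from an arbitrary set $\mathcal M$, such as a forecast or a covariate. The task is:

> **(Difference-in-means testing with hints):** test $\mathcal H_0:\ \mathbb E[g_t\mid \text{past},m_t]=0$ for all $t$.

The bettor picks $\theta_t\in[-1,1]$, and the wealth evolves as
$$W_0=1,\qquad W_t=W_{t-1}(1-\theta_tg_t).$$
A *rule* $f:\mathcal M\to[-1,1]$ bets $f(m_t)$ and earns wealth $W_t(f)$. For a nonempty family $F$ of rules, the minimax regret is
$$R_T(F)=\inf_{\text{strategies}}\ \sup_{(m_t,g_t)_{t\le T}}\Big\{\sup_{f\in F}\ln W_T(f)-\ln W_T\Big\}.$$
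It is the evidence that the test loses by not knowing the best rule in advance.

The loss $-\ln(1-\theta g)$ has unbounded gradients near $\theta=\pm1$, so many tests confine the bets to $[-1/2,1/2]$. Chen and Wang [CW25] point out that this slows rejection. They use self-concordant barriers to reach the entire interval, and they add hints to exploit predictable data. Their benchmark is a constant bet, and they leave open how to use hints while keeping the local norms bounded. Behind their work lies a basic question: *given a family of ways to use the hints, how much regret does the entire decision space force, compared with the halved one?*

We give two answers. First, we treat arbitrary families. Let $F_{\sigma,h}$ record the distance of each bet from one endpoint (indexed by $\sigma$), truncated at depth $h$ and rescaled to $[0,1]$. We prove that, up to factors polylogarithmic in $T$,
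$$1+R_T(F)\ \approx\ 1+\max_{\sigma,h}\ R_{\lceil hT\rceil}\big(F_{\sigma,h}-\tfrac12\big).$$
Every family on the right bets within $[-1/2,1/2]$. Theorem 2 expresses both sides through fat-shattering dimensions. It assumes no convexity and no growth rate for these dimensions. The matching strategy is a chaining scheme that stops refining earlier when it is closer to the boundary.

Second, we treat convex decision spaces of dimension $d$, where logarithmic factors matter. Theorem 3 shows that the finite-sample bound of Cover and Ordentlich [CO96] for the simplex holds unchanged on every convex body. It gives an explicit rejection threshold that depends on the decision space only through $d$.

Both results concern what is statistically achievable. Unlike the updates in [CW25], our strategies are not computationally light. The test derived from Theorem 3, however, needs only one concave maximization per round.

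## 2 Preliminaries

### 2.1 Definition: Sequential fat-shattering dimension

Let $H$ be a class of real functions on $\mathcal M$. Consider a complete binary tree whose internal nodes carry a hint $m$ and a threshold $s$. The tree is *$\varepsilon$-shattered* if every root-to-leaf path is realized by some $\phi\in H$, with $\phi(m)\le s$ at left turns and $\phi(m)\ge s+\varepsilon$ at right turns. The supremum of the depths of such trees is $\mathrm{fat}_\varepsilon(H)$ [RST15].

We also use a discrete version. Suppose that $H$ takes values in a set of $N$ labels, and that some pairs of distinct labels are declared *separated*. Each node now carries a hint and a separated pair, one label for each child. A path is realized by $\phi$ if $\phi$ takes exactly the labels along it. The supremum of the depths of trees with all paths realized is $\mathrm{Ldim}(H)$. The empty class has dimension $-1$.

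A *predictor* maps the hints $m_1,\dots,m_t$ to an output for round $t$. The next lemma is the expert construction of [BPS09, RST15].

**Lemma 1.** *If $L=\mathrm{Ldim}(H)<\infty$, there are at most $(1+TN)^L$ predictors with the following property. For all $\phi\in H$ and $m_1,\dots,m_T$, one of them outputs in every round a label that is not separated from $\phi(m_t)$.*

*Proof.* A predictor is specified by a list of at most $L$ pairs (round, label). It maintains a class $V$, initially $H$. In a listed round it outputs the listed label $k$ and replaces $V$ by $V_k=\{\phi'\in V:\phi'(m_t)=k\}$. In other rounds it outputs a label $k$ with $\mathrm{Ldim}(V_k)=\mathrm{Ldim}(V)$ if one exists, and an arbitrary label otherwise.

Given $\phi$, list with label $\phi(m_t)$ each round in which the output would otherwise be separated from $\phi(m_t)$. Each such round lowers $\mathrm{Ldim}(V)$, because two separated labels of full dimension would give a deeper tree. Since $\phi$ stays in $V$, there are at most $L$ such rounds. ∎

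### 2.2 Definition: Equilibrium measure

This subsection is used only in Section 3.2. Let $K\subset\mathbb R^d\subset\mathbb C^d$ be a convex body, that is, a compact convex set with nonempty interior. For a continuous $Q:K\to\mathbb R$, let
$$V_{K,Q}(z)=\sup\{u(z):\ u\text{ plurisubharmonic on }\mathbb C^d,\ u\le\ln^+|\cdot|+O(1),\ u\le Q\text{ on }K\}.$$
Write $V_K=V_{K,0}$. For a locally bounded plurisubharmonic $u$, write $\mathrm{MA}(u)=(2\pi)^{-d}(dd^cu)^d$. This operator is local, is homogeneous of degree $d$, and is unchanged by adding a pluriharmonic function. The *equilibrium measure* of $K$ is $\mu_K=\mathrm{MA}(V_K)$. It is the arcsine law on an interval and the Dirichlet$(\frac12,\dots,\frac12)$ law on a simplex [Bar95]. We use three known facts.

- **(F1)** $V_{K,Q}$ is continuous and plurisubharmonic, equals $\ln^+|z|+O(1)$, and is at most $Q$ on $K$. Moreover, $\mathrm{MA}(V_{K,Q})$ is a probability measure supported on $\{\theta\in K:V_{K,Q}(\theta)=Q(\theta)\}$. See [ST97, Appendix B] and [Lev10, Section 2.1].
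- **(F2)** Call $E(\varphi)=c+p\cos\varphi+q\sin\varphi$, with $c,p,q\in\mathbb R^d$, an *ellipse*. For each $z\in\mathbb C^d\setminus K$ we have $V_K(z)>0$, and some ellipse satisfies $E(\mathbb R)\subset K$ and $E(iV_K(z))=z$. See [BLM05, BLM09] and [BLMR10, Section 2].
- **(F3)** If $u\le v$ are locally bounded and plurisubharmonic on an open set, then $\mathrm{MA}(u)\le\mathrm{MA}(v)$ on $\{u=v\}$. This is a case of Demailly's inequality [GZ17, Chapter 3].

### 2.3 Sequential Hypothesis Testing by Betting

For a rule $f$ and a sign $\sigma\in\{+,-\}$, put $u^\sigma=(1+\sigma f)/2$. When $g_t=-\sigma$, the rule multiplies its wealth by $2u^\sigma(m_t)$. With outcomes $\pm1$, the game is therefore sequential probability assignment under the log loss. As in [CO96], these outcomes are the worst case.

**Lemma 2.** *Restricting $g_t$ to $\{-1,1\}$ does not change $R_T(F)$.*

*Proof.* Take a strategy for binary outcomes with regret at most $R$. Given $g_1,g_2,\dots$, let $\overline W_t$ be its expected wealth on independent signs with means $g_s$. Then $\overline W_t=\overline W_{t-1}(1-\bar\theta_tg_t)$, where $\bar\theta_t\in[-1,1]$ is a wealth-weighted average of its bets. The expected wealth of a rule $f$ on these signs is $W_T(f)$. Hence $\overline W_T\ge e^{-R}W_T(f)$. ∎

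A regret bound at horizon $T$ also holds at earlier times, since nature may finish with $g_t=0$. Giving a share $1/(i(i+1))$ of the capital to the strategy for horizon $2^i$ then removes the need to know $T$. The following standard argument turns regret bounds into tests (compare [OJ23, WSJ25]).

**Theorem 1.** *Suppose that some strategy has regret at most $r(t)$ for all $t$, and let*
$$\tau=\inf\Big\{t:\ \sup_{f\in F}\ln W_t(f)>\ln(1/\alpha)+r(t)\Big\}.$$
*Then rejecting at time $\tau$ is a level-$\alpha$ test. Suppose further that $r\ge0$ is concave, nondecreasing and $o(t)$, that the pairs $(m_t,g_t)$ are i.i.d., and that $\omega=\mathbb E\ln(1-f(m_1)g_1)>0$ for some $f\in F$. Then $\mathbb E\tau<\infty$ and*
$$\omega\,\mathbb E\tau\le\ln(2/\alpha)+r(\mathbb E\tau).$$

*Proof.* If $\tau<\infty$, the strategy's wealth exceeds $1/\alpha$. Under $\mathcal H_0$ this has probability at most $\alpha$, by Ville's inequality. Next, a round at most doubles $W_t(f)$, so $\ln W_{\tau\wedge n}(f)\le\ln(2/\alpha)+r(\tau\wedge n)$. Wald's identity and Jensen's inequality give $\omega\,\mathbb E(\tau\wedge n)\le\ln(2/\alpha)+r(\mathbb E(\tau\wedge n))$. Since $r(t)=o(t)$, these expectations are bounded. Let $n\to\infty$. ∎

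### 2.4 Related works on Probability Assignment and Portfolio Selection

Entropy bounds for the log loss were developed in [CL01, RS15]. Bilodeau, Foster and Roy [BFR20] show that sequential entropy of order $\varepsilon^{-p}$ gives regret $O(T^{p/(p+1)})$. They also show that this entropy cannot determine the regret. Liu, Attias and Roy [LAR24] express the regret exactly through a worst-case Shtarkov sum over all outcome sequences.

The closest work to Theorem 2 is that of Jia, Polyanskiy and Rakhlin [JPR25], who use the entropy of the square roots of the probabilities. If this entropy is of order $\varepsilon^{-P}$, their upper bound is $\widetilde O(T^{P/(P+2)})$ for $P\le2$ and $\widetilde O(T^{1-1/P})$ for $P>2$. They prove matching lower bounds for $P\le2$ and for classes that stay away from the boundary. Theorem 2 covers every class, and Example 1 shows that the two entropies together still do not determine the regret.

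On a simplex of dimension $d$, the Dirichlet$(\frac12)$ mixture has regret at most $\frac d2\ln(T+1)+\ln2$ [CO96], and the leading term is optimal [OC98]. On a general convex body, the standard guarantee is $d\ln(T+1)+1$, obtained from the uniform prior [BK99, AKJ21].

## 3 Main results: Betting on the Entire Decision Space

### 3.1 Arbitrary Families of Rules for Testing by Betting

For a class $H$ with values in $[0,1]$ and a real $n>0$, define
$$\Phi_n(H)=\sup_{0<\varepsilon\le1}\ \min\Big\{\mathrm{fat}_\varepsilon(H),\ \varepsilon\sqrt{n\,\mathrm{fat}_\varepsilon(H)},\ \varepsilon n\Big\}.$$
For polynomially growing dimensions, this expression gives the familiar rates of online regression with the square loss [RS14]. For a sign $\sigma$ and a dyadic $h\in\{1,\frac12,\frac14,\dots\}$, set
$$F_{\sigma,h}=\big\{\min(u^\sigma/h,\,1):f\in F\big\},\qquad \Psi_T(F)=\sup_{\sigma,h}\ \Phi_{hT}(F_{\sigma,h}).$$
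We show that $\Psi_T(F)$ determines $R_T(F)$, starting with the upper bound.

Fix $T\ge2$ and put
$$\Gamma=1+\Psi_T(F),\qquad\gamma=\Gamma/T,\qquad J=\lfloor\log_2T\rfloor,\qquad\Lambda=(J+1)\,\Gamma\ln(3T^2).$$
We may assume $\gamma<1$, because betting $0$ has regret at most $T\ln2$. For a fixed sign and rule, we drop $\sigma$ and $t$ from the notation and write $u=u^\sigma(m_t)$ and $z=\sqrt{u/\gamma+2500}$.

**Lemma 3.** *For each sign and each $0\le j\le J$, there is a set $\mathcal A_j$ of predictors with outputs in $[50,\sqrt{T+2500}]$ and $\ln|\mathcal A_j|\le4^j\Lambda$ that has the following property. For every rule and every hint sequence, the output $z_j$ of some member satisfies, in all rounds,*
$$|z_j-z|\le\max\{5\cdot2^{-j},\ 3/z\}.\tag{1}$$

*Proof.* There are at most $J+1$ dyadic $h\in[\gamma,1]$. For each of them, let
$$\varepsilon=\max\{2^{-j}\sqrt{\gamma/h},\ \gamma/h\}\in[1/T,1],\qquad D=\mathrm{fat}_\varepsilon(F_{\sigma,h}).$$
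Since $\varepsilon hT\ge\Gamma>\Psi_T(F)$, the definition of $\Psi_T$ forces $\min\{D,\varepsilon\sqrt{hTD}\}\le\Gamma$. Since $\varepsilon^2hT\ge4^{-j}\Gamma$, it follows that $D\le4^j\Gamma$.

Give $\phi\in F_{\sigma,h}$ the labels $\lfloor\phi/\varepsilon\rfloor$, and call two labels separated if they differ by at least $2$. There are at most $2T$ labels, and $\mathrm{Ldim}\le D$. By Lemma 1, one of at most $(3T^2)^D$ predictors confines $\min(u,h)$ to a known interval of length $3\varepsilon h$ in every round.

A member of $\mathcal A_j$ consists of one such predictor for each $h$. It picks any $\bar u\in[0,1]$ compatible with all their intervals, or $\bar u=0$ if there is none, and it outputs $z_j=\sqrt{\bar u/\gamma+2500}$. This gives the bound on $|\mathcal A_j|$.

For the correct member, $u$ itself is compatible. Let $M=\max(u,\bar u,\gamma)$ and take the dyadic $h\in[M,2M)$. Then
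$$|\bar u-u|\le3\varepsilon h\le3\max\{2^{-j}\sqrt{2\gamma M},\ \gamma\}.$$
Divide by $\gamma(z+z_j)$ and use $z+z_j\ge\max\{\sqrt{M/\gamma},z\}$ to obtain (1). ∎

The term $3/z$ in (1) means that fine approximations are unavailable near the boundary. Algorithm 1 therefore switches off the $j$-th link of the chain when $z_0<50\cdot2^j$. It amplifies the remaining links, so that the full chain becomes an average of single-link experts. This is the convex-hull form of chaining; see [GG15] for an earlier algorithmic use of chaining. The experts are combined by Vovk's aggregating algorithm [Vov98] for the loss
$$\ell(v,Y)=v-Y\ln v,\qquad v>0,\ Y\in\{0,1\}.$$

> **Algorithm 1: Truncated Chaining for Testing by Betting** (outcomes $\pm1$)
>
> 1. For each sign, create experts at levels $0,\dots,J$.
>    - Each member of $\mathcal A_0$ gives a level-$0$ expert, which predicts $e_0=\gamma z_0^2$.
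>    - For $j\ge1$, each triple in $\mathcal A_0\times\mathcal A_{j-1}\times\mathcal A_j$ gives a level-$j$ expert, which predicts $e_j=\gamma z_0^2\exp(4^ja_j)$. Here $a_j=2\ln(z_j/z_{j-1})$ if $z_0\ge50\cdot2^j$, and $a_j=0$ otherwise.
> 2. **Init:** for each sign, spread a weight $1/(J+1)$ uniformly over each level. Call the weights $\pi_e$.
> 3. **For** $t=1,\dots,T$ **do**
>    - Observe $m_t$. For each sign, compute $v^\sigma=-\ln\sum_e\pi_e\exp(-e)$, where $e$ also denotes the expert's current prediction.
>    - Play $\theta_t=(v^+-v^-)/(v^++v^-)$.
>    - Observe $Y^\sigma=\mathbf 1\{g_t=-\sigma\}$. Multiply $\pi_e$ by $\exp(-\ell(e,Y^\sigma))$ and normalize.

**Lemma 4.** *Algorithm 1 has regret at most $2\big[(3650+2500J)\Gamma+3(J+1)\Lambda+\ln(J+1)\big]$.*

*Proof.*

**Separating the signs.** Since $\ln(v^++v^-)\le v^++v^--1$, the log loss of the normalized prediction is at most $\sum_\sigma\ell(v^\sigma,Y^\sigma)-1$. The log loss of a rule equals $\sum_\sigma\ell(u^\sigma,Y^\sigma)-1$. It suffices to bound the regret under $\ell$ for one sign and double the result.

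**Aggregation.** We have $\exp(-\ell(v,Y))\ge\sum_e\pi_e\exp(-\ell(e,Y))$. For $Y=0$ this is an equality, and for $Y=1$ it follows from the concavity of $-y\ln y$. By telescoping, every level-$j$ expert satisfies
$$\sum_t\ell(v,Y)\le\sum_t\ell(e_j,Y)+3\cdot4^j\Lambda+\ln(J+1).\tag{2}$$

**Approximation.** Fix a rule and the hints. Take the predictors $z_0,\dots,z_J$ of Lemma 3 and the corresponding experts $e_0,\dots,e_J$. Put $w_j=4^{-j}$ for $1\le j\le J$ and $w_0=1-\sum_{j\ge1}w_j$.

In a given round, define $k\in\{0,\dots,J\}$ by $50\cdot2^k\le z_0<100\cdot2^k$. By (1), $z\in[0.9z_0,1.1z_0]$. For $j\le k$, it follows that $|z_j-z|\le5\cdot2^{-j}$ and $z_j\in[0.8z_0,1.2z_0]$. In particular, $|z_k^2-z^2|\le5\cdot2^{-k}\cdot2.3z_0\le1150$, so
$$u\le\gamma z_k^2\le u+3650\gamma.\tag{3}$$
For $1\le j\le k$ we have $|z_j-z_{j-1}|\le15\cdot2^{-j}$. Hence $|a_j|\le50\cdot2^{-j}/z_0$, and so $|4^ja_j|\le1$. For $j>k$ we have $a_j=0$.

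The links telescope, which gives $\sum_jw_j\ln e_j=\ln(\gamma z_k^2)$. Using $\exp(y)\le1+y+y^2$ for $|y|\le1$, and then $1+y\le\exp(y)$, we also get
$$\sum_jw_je_j\le\gamma z_0^2\Big(1+\sum_{j\ge1}a_j+\sum_{j\ge1}4^ja_j^2\Big)\le\gamma z_k^2+2500J\gamma.$$
Together with (3), these two relations give
$$\sum_jw_j\,\ell(e_j,Y)\le\ell(u,Y)+(3650+2500J)\gamma.$$
Sum this over $t$, and average (2) with the weights $w_j$. Since $4^jw_j\le1$ and $\gamma T=\Gamma$, the claim follows. ∎

We turn to the lower bound. As in [BPS09, JPR25], nature repeats each hint for a block of rounds. Near the boundary a block must have length at least $1/h$, and this is the source of the shortened horizon $hT$.

**Lemma 5.** *Let $\varepsilon,h\in(0,1]$, $0\le a\le h$, $a+\varepsilon h/4\le b\le1$ and $kh\ge1$. Then the total variation distance between $\mathrm{Ber}(a)^{\otimes k}$ and $\mathrm{Ber}(b)^{\otimes k}$ is at least $\frac1{40}\min\{1,\varepsilon\sqrt{kh}\}$.*

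The proof is in Appendix A.

**Lemma 6.** *There is a universal $c>0$ such that $1+R_T(F)\ge c\,\Psi_T(F)/\ln T$ for all $T\ge2$.*

*Proof.* Fix $\sigma,h,\varepsilon$. Put $n=hT$ and $D=\min\{T,\mathrm{fat}_\varepsilon(F_{\sigma,h})\}$. Capping $D$ at $T$ does not change $\min\{D,\varepsilon\sqrt{nD},\varepsilon n\}$. Since $R_T(F)\ge0$, we may assume $D\ge1$ and $\varepsilon n\ge1$.

**Rounding.** Let $N=8T$. If $u=u^\sigma(m)$ lies in $[i/N,(i+1)/N]$, where $0\le i<N$, replace it by $\tilde u=i/(N-1)$. This point lies in the same interval, so $|\tilde u-u|\le\varepsilon h/8$. Also $u\ge(1-\frac1N)\tilde u$ and $1-u\ge(1-\frac1N)(1-\tilde u)$. Thus the rounded family $\widetilde F$ satisfies $R_T(\widetilde F)\le R_T(F)+1$.

**A tree with exact values.** Call rounded values $a<b$ separated if $a\le h$ and $b-a\ge\varepsilon h/4$. Let $L$ be the resulting $\mathrm{Ldim}$ of the functions $\tilde u$. If $L$ is finite, apply Lemma 1 with horizon $D$. For each rule and hint sequence, one of at most $(1+8T^2)^L$ predictors, truncated at $h$, tracks $\min(u,h)$ with error less than $\varepsilon h/2$.

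Two paths of an $\varepsilon$-shattered tree for $F_{\sigma,h}$ cannot share a predictor. Indeed, at the node where they split, the hints so far agree and the truncated values differ by at least $\varepsilon h$. Hence
$$L\ge D/\log_2(1+8T^2).$$

**Nature's strategy.** Put $l=\min\{L,\lfloor n\rfloor\}\ge1$ and $k=\lfloor T/l\rfloor$. Then $k\ge T/(2l)$, and $k\ge1/h$ because $1/h$ is an integer. Nature descends a tree of depth $l$ with separated labels and repeats each hint $k$ times.

At a node with labels $a<b$, the learner's bets define a probability $q$ on the $2^k$ blocks of outcomes. Let $P_a,P_b$ be the two product laws and $\Delta$ their total variation distance. Since $\sum_y\max\{P_a(y),P_b(y)\}=1+\Delta$, some block $y$ has a positive maximum that is at least $(1+\Delta)q(y)$. Nature plays $y$ and moves to the child that attains the maximum. After $l$ blocks it plays $g_t=0$.

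Some rounded rule realizes the whole path, and it gains at least $\ln(1+\Delta)\ge\Delta/2$ on the learner in each block. By Lemma 5,
$$R_T(\widetilde F)\ge\tfrac1{80}\min\big\{l,\ \varepsilon\sqrt{nl/2}\big\}.$$
If $l=L$, this is at least a constant times $\min\{D,\varepsilon\sqrt{nD}\}/\ln T$. If $l=\lfloor n\rfloor$, it is at least $\varepsilon n/160$. ∎

**Theorem 2.** *There are universal constants $c,C>0$ such that, for every hint set, every nonempty family $F$ and every $T\ge2$,*
$$\frac{c}{\ln T}\,\big(1+\Psi_T(F)\big)\ \le\ 1+R_T(F)\ \le\ C\ln^3T\,\big(1+\Psi_T(F)\big).$$
*Consequently, the quantities*
$$1+R_T(F)\qquad\text{and}\qquad1+\sup_{\sigma,h}R_{\lceil hT\rceil}\big(F_{\sigma,h}-\tfrac12\big)$$
*agree up to a factor $O(\ln^4T)$.*

*Proof.* The first statement follows from Lemmas 2, 4 and 6.

For the second, let $H$ take values in $[0,1]$. The family $H-\frac12$ has $u^+=\frac14+\frac12\phi$ and $u^-=\frac34-\frac12\phi$, with $\phi\in H$. At scale $\varepsilon$, its magnified classes have dimension $\mathrm{fat}_{2\varepsilon}(H)$ for $h=1$, at most $\mathrm{fat}_\varepsilon(H)$ for $h=\frac12$, and $0$ for smaller $h$. Therefore
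$$\tfrac12\Phi_n(H)\le\Psi_n(H-\tfrac12)\le\Phi_n(H).\tag{4}$$
Apply (4) and the first statement with $H=F_{\sigma,h}$ and $n=\lceil hT\rceil$. When $hT>1$, rounding the horizon changes $\Phi$ by a factor of at most $2$. When $hT\le1$, the terms on both sides are at most $1$. ∎

The following examples show when the boundary is costly and when it is free.

**Example 1:** *(The known entropies do not determine the regret.)* Let $\mathcal M=\{1,2,\dots\}$ and $0\le s\le1/p$. Let $F(p,s)$ contain all rules with
$$u^+(m)\in\big\{\tfrac14m^{-s},\ \tfrac14m^{-s}+\tfrac14m^{-1/p}\big\}\quad\text{for every }m.$$
Let $A$ be the product of $F(4,0)$ and $F(3,\frac13)$ on two disjoint copies of $\mathcal M$, and let $B=F(4,\frac16)$. For both families, $\mathrm{fat}_\varepsilon$ is of order $\varepsilon^{-4}$ for $u^+$ and of order $\varepsilon^{-6}$ for $\sqrt{u^+}$. The bounds of [BFR20] and [JPR25] are thus $T^{4/5}$ and $T^{5/6}$ for both. Up to logarithmic factors, the true regrets are $T^{3/4}$ for $A$ and $T^{11/14}$ for $B$.

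*Proof.* In these families, each dimension counts the hints whose two values are far enough apart. At hint $m$, the gap is of order $m^{-1/p}$, and the gap between the square roots is of order $m^{s/2-1/p}$. This gives the stated dimensions.

Since $u^-\ge\frac12$, it suffices to consider $\sigma=+$. If $M$ is the largest hint counted at $(h,\varepsilon)$, then the dimension is at most $M$, while $h\ge M^{-s}/4$ and $\varepsilon h\le M^{-1/p}/4$. Conversely, some $h$ of order $M^{-s}$, with $\varepsilon h=M^{-1/p}/4$, counts all hints in $[M/2,M]$. Hence
$$\Psi_T(F(p,s))\asymp\max_M\ \min\big\{M,\ \sqrt T\,M^{(1+s)/2-1/p},\ TM^{-1/p}\big\}.$$
This is of order $T^{3/4}$ for $(p,s)=(4,0)$ and $(3,\frac13)$, and of order $T^{11/14}$ for $(4,\frac16)$. Dimensions add over the two copies of $\mathcal M$, so Theorem 2 gives the claim. ∎

**Example 2:** *(Monotone use of hints.)* Let $F$ consist of all nondecreasing rules on a partially ordered set of hints. Then $1+R_T(F)$ and $1+R_T(F/2)$ agree up to logarithmic factors, so the entire decision space costs essentially nothing.

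*Proof.* Magnification preserves monotonicity, so $F_{\sigma,h}\subset F_{\sigma,1}$ and $\Psi_T(F)=\Phi_T(F_{+,1})$. Since $F/2=F_{+,1}-\frac12$, the claim follows from (4) and Theorem 2. ∎

### 3.2 Convex Decision Spaces for Testing by Betting

Now let the bets range over a convex body $K\subset\mathbb R^d$. In round $t$, the wealth is multiplied by $x_t(\theta_t)$, where $x_t\not\equiv0$ is any affine function that is nonnegative on $K$. This covers rules that are linear in $d$ features of the hint, one-sided and multivariate mean tests [AMZ26], and online learning of quantum states [LT26]. Write $W_t(\theta)=\prod_{s\le t}x_s(\theta)$.

> **Algorithm 2: Equilibrium Mixture for Testing by Betting**
>
> **For** $t=1,2,\dots$, play
> $$\theta_t=\frac{\int_K\theta\,W_{t-1}(\theta)\,d\mu_K(\theta)}{\int_KW_{t-1}(\theta)\,d\mu_K(\theta)}\in K.$$

Since the payoffs are affine, its wealth is $W_t=\int W_t(\theta)\,d\mu_K$. On $[-1,1]$, the density of $\mu_K$ is proportional to $\exp(R/2)$, where $R(\theta)=-\ln(1-\theta^2)$ is the barrier of [CW25].

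To bound the wealth from below, we use the cumulative loss as the weight $Q$ in (F1). The weighted measure has a known total mass, and we bound it pointwise by a multiple of $\mu_K$. The argument combines the weighted potential theory of [ST97] with the inscribed ellipses of [Sar91, BLMR10].

Extend affine functions to $\mathbb C^d$. We say that $b\in\mathbb R^d$ *dominates $z\in\mathbb C^d$ at height $s>0$* if
$$|x(z)|\le x(b)\cosh s\quad\text{for every real affine }x\text{ that is nonnegative on }K.$$

**Lemma 7.** *Given $z$, $b$ and $s>0$, there is a unique ellipse $E(\varphi)=c+p\cos\varphi+q\sin\varphi$ with $E(is)=z$ and $c+p/\cosh s=b$. It lies in $K$ if and only if $b$ dominates $z$ at height $s$.*

*Proof.* The conditions give $q=\operatorname{Im}z/\sinh s$ and $c=(b\cosh^2s-\operatorname{Re}z)/\sinh^2s$, and these determine $p$. For an affine $x$ with linear part $x'$, direct expansion gives
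$$x(b)^2\cosh^2s-|x(z)|^2=\big(x(c)^2-x'(p)^2-x'(q)^2\big)\sinh^2s.$$
The ellipse lies in $K$ exactly when $x(c)\ge\sqrt{x'(p)^2+x'(q)^2}$ for all $x$ nonnegative on $K$. In that case $b\in K$, and the identity gives domination. Conversely, domination and the formula for $c$ give $x(c)\ge0$, and the identity then gives the required inequality. ∎

In the next two lemmas, $x_1,\dots,x_T$ are strictly positive on $K$, and $0<a<1$. Put
$$Q=-\frac{a}{(1-a)T}\sum_t\ln x_t,\qquad v=(1-a)V_{K,Q}+\frac aT\sum_t\ln|x_t|.$$
By (F1), $v$ is plurisubharmonic and $v\le0$ on $K$.

**Lemma 8.** *If $b$ dominates $z$ at height $s$ and no $x_t$ vanishes at $z$, then*
$$v(z)\le s-\frac aT\sum_t\operatorname{arccosh}\frac{x_t(b)\cosh s}{|x_t(z)|}.$$

*Proof.* Let $E$ be the ellipse of Lemma 7. A positive trigonometric polynomial of degree one can be factored, so for real $\varphi$ we can write $x_t(E(\varphi))=|\alpha_t+\beta_te^{i\varphi}|^2$ with $\alpha_t>|\beta_t|$. The function
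$$\varphi\mapsto(1-a)\big(V_{K,Q}(E(\varphi))-\operatorname{Im}\varphi\big)+\frac aT\sum_t\ln|\alpha_t+\beta_te^{i\varphi}|^2\tag{5}$$
is subharmonic and bounded above on the upper half-plane. It is continuous up to the real axis, where it equals $v(E(\varphi))\le0$. By the maximum principle, it is nonpositive at $\varphi=is$.

Put $X_t=e^s|\alpha_t+\beta_te^{-s}|^2$ and $X_t'=e^{-s}|\alpha_t+\bar\beta_te^s|^2$. Analytic continuation gives $x_t(z)=(\alpha_t+\beta_te^{-s})(\alpha_t+\bar\beta_te^s)$. Also $x_t(c)=\alpha_t^2+|\beta_t|^2$ and $x_t'(p)=2\alpha_t\operatorname{Re}\beta_t$. Hence
$$X_tX_t'=|x_t(z)|^2,\qquad X_t+X_t'=2x_t(b)\cosh s,\qquad X_t>X_t'.$$
It follows that
$$\ln|\alpha_t+\beta_te^{-s}|^2=-s+\ln|x_t(z)|+\operatorname{arccosh}\frac{x_t(b)\cosh s}{|x_t(z)|}.$$
Substitute this into (5) at $\varphi=is$. ∎

Let $\theta_*$ maximize $W_T(\theta)$ on $K$, and put $\rho(\theta)=(W_T(\theta)/W_T(\theta_*))^{1/T}\in(0,1]$. The key step enlarges an extremal ellipse in the direction of $\theta_*$.

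**Lemma 9.** *For every $0<a<1$,*
$$(1-a)^d\le\int_K\Big(1-\frac{a^2}{\rho(\theta)}\Big)_+^{d/2}\,d\mu_K(\theta).$$

*Proof.* Put $\kappa=(1-a^2/\rho)_+^{1/2}$, a continuous function on $K$. Fix $\theta\in K$ and $\lambda\ge0$. Let $z\notin K$ be close to $\theta$, and put $s_0=V_K(z)$. By (F2) and Lemma 7, some $b_0$ dominates $z$ at height $s_0$. With $\delta=\lambda^2s_0^2/2$, define $s$ and $b$ by
$$\cosh s=\cosh s_0+\delta,\qquad b\cosh s=b_0\cosh s_0+\delta\theta_*.$$
Every affine $x$ that is nonnegative on $K$ satisfies $x(b)\cosh s\ge|x(z)|+\delta x(\theta_*)$. So Lemma 8 applies and gives
$$v(z)\le\operatorname{arccosh}(\cosh s_0+\delta)-\frac aT\sum_t\operatorname{arccosh}\Big(1+\frac{\delta\,x_t(\theta_*)}{|x_t(z)|}\Big).$$
As $z\to\theta$, we have $s_0\to0$. Using $\operatorname{arccosh}(1+y)\sim\sqrt{2y}$ and then the AM–GM inequality, we obtain
$$\limsup_{z\to\theta,\ z\notin K}\frac{v(z)}{V_K(z)}\le\sqrt{1+\lambda^2}-\frac{a\lambda}T\sum_t\sqrt{\frac{x_t(\theta_*)}{x_t(\theta)}}\le\sqrt{1+\lambda^2}-\frac{a\lambda}{\sqrt{\rho(\theta)}}.$$
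The infimum of the right side over $\lambda\ge0$ is at most $\kappa(\theta)$. On $K$ itself, $v\le0=V_K$. Hence, for each $\varepsilon>0$, we have $v\le(\kappa(\theta)+\varepsilon)V_K$ on a complex neighborhood of $\theta$.

Both sides of this inequality vanish on $S=\{\theta'\in K:v(\theta')=0\}$. By (F3), $\mathrm{MA}(v)\le(\kappa(\theta)+\varepsilon)^d\mu_K$ on the part of $S$ in that neighborhood. Since $K$ is compact and $\kappa$ is continuous, $\mathrm{MA}(v)\le(\kappa+2\varepsilon)^d\mu_K$ on all of $S$.

Finally, each $\ln|x_t|$ is pluriharmonic near $K$, so $\mathrm{MA}(v)=(1-a)^d\,\mathrm{MA}(V_{K,Q})$ there. By (F1), this measure gives $S$ mass $(1-a)^d$. Let $\varepsilon\to0$. ∎

**Theorem 3.** *For every convex body $K\subset\mathbb R^d$, every sequence of payoffs and every $T\ge1$, Algorithm 2 satisfies*
$$\max_{\theta\in K}\ln W_T(\theta)-\ln W_T\ \le\ r_d(T):=\sum_{t=1}^T\ln\Big(1+\frac d{2t-1}\Big).$$
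*For every $d$ and $T$, equality holds when $K$ is a simplex and all the $x_t$ equal the same barycentric coordinate.*

*Proof.* By adding a small constant to each $x_t$ and passing to the limit, we may assume that the payoffs are positive on $K$. Multiply the inequality of Lemma 9 by $a^{2T-1}$ and integrate over $a\in(0,1)$. With $\mathrm B$ denoting the beta function, this gives
$$\mathrm B(2T,d+1)\le\tfrac12\,\mathrm B\big(T,\tfrac d2+1\big)\int_K\rho^T\,d\mu_K.$$
The duplication formula for the gamma function now yields
$$\frac{W_T}{W_T(\theta_*)}=\int_K\rho^T\,d\mu_K\ \ge\ \frac{2\,\mathrm B(2T,d+1)}{\mathrm B(T,\frac d2+1)}=\prod_{t=1}^T\frac{2t-1}{2t-1+d}.$$
On a simplex, a barycentric coordinate has the Beta$(\frac12,\frac d2)$ law under $\mu_K$. Its $T$-th moment is exactly this product. ∎

The number $r_d(T)$ is the worst-case regret of the Dirichlet$(\frac12)$ portfolio, and it is at most $\frac d2\ln(T+1)+\ln2$ [CO96]. Suppose that under the null every payoff $x_t(\theta)$, $\theta\in K$, has conditional mean at most one. By the first part of the proof of Theorem 1, rejecting as soon as
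$$\max_{\theta\in K}\sum_{s\le t}\ln x_s(\theta)>\ln(1/\alpha)+r_d(t)$$
is a level-$\alpha$ test. Thus the CO96 baseline of [CW25, WSJ25] extends to every convex decision space, with no constant depending on its shape.

## 4 Conclusion

We have determined, up to logarithmic factors, the minimax regret of every family of hint-based rules on the entire betting interval. Gradient explosion matters only through halved games on magnified boundary layers, with the layer of depth $h$ played for $hT$ rounds. For convex decision spaces of finite dimension, the equilibrium mixture is never worse than it is on the simplex, at any horizon.

Three questions remain. The logarithmic gap in Theorem 2 may be reducible. We do not know whether the minimax regret itself, and not only the regret of Algorithm 2, is largest for the simplex at every finite horizon. It would also be useful to identify the families for which these guarantees can be met by updates as cheap as those of [CW25].

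## Appendix A: Proof of Lemma 5

Put $\delta=\frac h4\min\{\varepsilon,(kh)^{-1/2}\}$, so that $a+\delta\le b$. Let $I$ be the set of integers within $3\sqrt{kh}$ of $(k-1)a$. Since $kh\ge1$, we have $|I|\le7\sqrt{kh}$.

For $p\in[a,a+\delta]$, the law $\mathrm{Bin}(k-1,p)$ has variance at most $\frac54kh$ and mean within $\frac14\sqrt{kh}$ of $(k-1)a$. By Chebyshev's inequality, it gives $I$ probability at least $\frac34$. Moreover,
$$\frac{d}{dp}\,\mathbb P(\mathrm{Bin}(k,p)>i)=k\,\mathbb P(\mathrm{Bin}(k-1,p)=i).$$
Integrating over $p\in[a,b]$ and summing over $i\in I$ gives
$$\sum_{i\in I}\Big(\mathbb P(\mathrm{Bin}(k,b)>i)-\mathbb P(\mathrm{Bin}(k,a)>i)\Big)\ge\tfrac34k\delta.$$
Each summand is at most the total variation distance. That distance is therefore at least
$$\frac{3k\delta}{28\sqrt{kh}}=\frac3{112}\min\{\varepsilon\sqrt{kh},1\}\ge\frac1{40}\min\{\varepsilon\sqrt{kh},1\}.\qquad∎$$
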